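# The Cost of Visibility in Random Floorplans

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *cops-and-robber* (CR) game with a *drunk* robber, the *cost of visibility* (COV) is the factor by which the optimal expected capture time grows when the cops cannot see the robber. Kehagias, Mitsche and Prałat estimated it numerically on *random floorplans*. These are obtained from a random spanning tree of an $M\times N$ grid by adding each missing edge with probability $p$. We determine the order of magnitude of the COV when the spanning tree is uniformly distributed. For $M\le N$, $N\ge3$ and every $p\in[0,1]$ it is $M^{3/4}+Mp^{1/5}$, in both the node game and the edge game. There are no logarithmic corrections: the ratio of the COV to this expression, and its reciprocal, have moments bounded uniformly in all three parameters. For the proof we first find the order of distances in a uniform spanning tree with added edges. We then give a strategy by which one cop captures the invisible drunk robber in expected time of order $MN$.

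## 1 Introduction

Pursuit/evasion in a building is commonly modeled by a CR game on a graph whose nodes are rooms and whose edges are passages. To measure the value of knowing where the robber is, Kehagias, Mitsche and Prałat [11] introduced the cost of visibility. For a robber who performs a random walk this is
$$H_d(G)=\frac{dct_i(G)}{dct(G)},$$
the ratio of the optimal expected capture times in the invisible and the visible game. Its analogue for play on the edges is $\overline H_d(G)$.

In [11, Section 6] both quantities are computed numerically for random floorplans with at most 30 rooms. They are seen to grow as the floorplan becomes more nearly square, and as the probability $p$ of an extra door increases. In the current paper we ask for the law behind these observations. *How does the COV depend on $M$, $N$ and $p$, and how many extra doors does it take to change it?*

The distribution of the spanning tree is not specified in [11]; we take it to be uniform. For $M\le N$ and $N\ge 3$ we prove (Theorem 6.1) that
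$$dct(G)\approx N\min\{M^{1/4},p^{-1/5}\},\qquad dct_i(G)\approx MN,\qquad H_d(G)\approx M^{3/4}+Mp^{1/5},$$
and that the same holds in the edge game. Here $\approx$ means equality up to a random factor whose positive and negative moments are bounded uniformly in $M,N,p$.

Thus the order of the COV does not depend on the longer side of the floorplan. Extra doors start to matter when $p$ is of order $M^{-5/4}$, and they change the order of the capture time only for cops who can see. In a square with $n$ rooms, the COV rises from order $n^{3/8}$ at $p=0$ to order $n^{1/2}$ at any fixed $p>0$.

The visible drunk robber has been studied on grids and other special graphs in [12], and on general graphs in [14]. For the invisible drunk robber, [10] contains general bounds, asymptotics for several special families, and bounds for grids. These works treat deterministic floorplans, such as paths and full grids. For random floorplans we know only of the experiments in [11].

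Our main tools concern the uniform spanning tree of $\mathbb Z^2$. Its growth exponent $5/4$ is due to Kenyon [13] and was made sharp up to constants by Lawler [15]. We rely on the tail bounds of Barlow and Masson [3], and our Lemmas 3.1 and 3.2(a) are variants of uniform estimates in [2]. The length scale $p^{-4/5}$ appears in the work of Benoist, Dumaz and Werner [6] on the dual operation of deleting edges from the tree. Benjamini and Tassion [5] showed that adding a fixed density of random edges to any everywhere percolating subgraph of the lattice makes it well connected at large scales. To our knowledge, the dependence of distances on $p$ (Theorem 4.4) is new.

Section 2 contains the definitions and the results we quote. Section 3 deals with the spanning tree, and Section 4 with distances in a floorplan. The search strategy is built in Section 5. We obtain the COV in Section 6 and conclude in Section 7.

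## 2 Preliminaries

### 2.1 Notation

1. The letters $c,C$ denote positive absolute constants, which may change from one occurrence to the next.

2. For a graph $H$ we write $d_H$ for its distance, $B_H(x,R)$ for a closed ball, and $H[A]$ for the subgraph induced by $A$. The line graph is $L(H)$.

3. On $\mathbb Z^2$ we use the maximum norm $|\cdot|$. An *$r$-box* is a set $\Lambda(x,r)=\{y:|y-x|\le r\}$. The *span* of a set or path is its diameter in this norm. Rectangles are regarded as induced subgraphs of $\mathbb Z^2$, with sides measured in nodes.

4. Let $W\ge0$ be a random variable and $f>0$ a number, both depending on parameters. We write $W\preceq f$ if, for every $k\in\mathbb N$, the moment $E[(W/f)^k]$ is bounded uniformly in the parameters. We write $W\approx f$ if $W\preceq f$ and $1/W\preceq1/f$. By Minkowski's inequality, any number of uniform relations $W_i\preceq f_i$ may be added. By Cauchy–Schwarz, two such relations may be multiplied.

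### 2.2 The Games and the Floorplans

The games are played on a finite connected graph $\Gamma$ by $c(\Gamma)$ cops, where $c(\Gamma)$ is the cop number. The cops choose their initial nodes, and the robber starts at a uniformly random node $Y_0$. In each turn every cop moves along an edge or stays in place. Then the robber moves to a uniformly random neighbor. The capture time $T$ is the first turn during which a cop and the robber share a node.

The optimal value of $E(T)$ is $dct(\Gamma)$ if the cops see the robber, and $dct_i(\Gamma)$ if they do not. The cops know the graph in both cases. We put $H_d=dct_i/dct$ and $\overline H_d(G)=H_d(L(G))$.

**Definition 2.1.** Let $D$ be a rectangle and $G_T$ a uniform spanning tree (UST) of $D$. Independently, declare each edge of $\mathbb Z^2$ a *door* with probability $p$. The *floorplan* $G$ on $D$ consists of $G_T$ and all doors with both ends in $D$.

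Unless stated otherwise, $D$ has $M$ rows and $N$ columns, where $1\le M\le N$ and $N\ge3$. We put
$$n=MN,\qquad \ell=\min\{M,\lceil p^{-4/5}\rceil\},$$
with $\ell=M$ when $p=0$. Note that $p\ell^{5/4}\le3$. Since $G$ is planar, $c(G)\le3$ by [1]. Moreover $c(L(G))\le c(G)+1\le4$ by [8].

### 2.3 Known Results

Let $U$ be the UST of $\mathbb Z^2$, that is, the weak limit of the USTs of large boxes. Let $U^*$ consist of the dual edges which cross no edge of $U$. The following facts are standard [4, 9, 16, 18].

**Theorem 2.2.**

(a) Almost surely $U$ is a spanning tree with one end. Its law is invariant under the symmetries of the lattice, and $U^*$ has the same law on the dual lattice.

(b) In the UST of a finite graph, the path between two given nodes is distributed as a loop-erased random walk. The duals of the edges of $D$ missing from $G_T$ form a UST of the planar dual of $D$.

(c) The restriction to a rectangle $Q$ of $U$, or of the UST of a larger rectangle, is stochastically dominated by the UST of $Q$.

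(d) For any of these trees, increasing events $\mathcal E_i$ which depend on pairwise disjoint finite edge sets satisfy $\Pr(\bigcap_i\mathcal E_i)\le\prod_i\Pr(\mathcal E_i)$.

By (c), we may and always will couple the trees so that
$$U[D]\subseteq G_T,\tag{1}$$
with the doors independent of both. A *wall* is a path of dual edges, each crossing an edge of $D$ which is not in $G$. By (1), every wall is a path of $U^*$ which crosses no door.

We write $[x,y]$ for the path in $U$ from $x$ to $y$. We root $U$ at infinity and let $A(u)$ be the finite set of descendants of $u$, including $u$. The *top* of a finite subtree is its node closest to infinity.

A node $x$ is *$(R,\lambda)$-regular* if $B_U(x,R)$ has at least $R^{8/5}/\lambda$ nodes and span at most $\lambda R^{4/5}$. This always holds when $R<1\le\lambda$. The next theorem combines the ball and volume estimates of [3] with [15]; see also [2].

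**Theorem 2.3.** For all $R>0$ and $\lambda\ge1$,
$$\Pr\big(0\text{ is not }(R,\lambda)\text{-regular}\big)\le Ce^{-c\lambda^c},\qquad \Pr\big(\Lambda(0,R^{4/5}/\lambda)\not\subseteq B_U(0,R)\big)\le C\lambda^{-c}.$$

Taking $R^{4/5}=\sqrt{ab}$ and $\lambda=\sqrt{b/a}$, we get for $1\le a\le b$
$$\Pr\big([x,y]\subseteq\Lambda(0,b)\text{ for all }x,y\in\Lambda(0,a)\big)\ge1-C(a/b)^c.\tag{2}$$

Finally, let $P$ be the transition matrix of the simple random walk on a connected graph $\Gamma$ with $\nu\ge2$ nodes and maximum degree at most 6. For all nodes $x,y$ and every node set $A$,
$$\Pr(Y_t=y)\le6/\nu\qquad(t\ge0),\tag{3}$$
$$P^s(x,y)\le C\exp\big(-d_\Gamma(x,y)^2/(2s)\big)\qquad(s\ge1),\tag{4}$$
$$\sum_{y\in A}\sup_{s\ge0}P^s(x,y)\le C\log(2+|A|).\tag{5}$$
In (3), which follows from reversibility, $Y_t$ is the robber's walk in the absence of cops. Inequality (4) is the Carne–Varopoulos bound [7].

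Inequality (5) is a local form of an estimate of Norris, Peres and Zhai [17]. It follows from Starr's maximal inequality [19], which says that
$$\Big\|\sup_s|P^{2s}f|\Big\|_q\le\frac q{q-1}\|f\|_q\qquad(q>1),$$
with nodes weighted by their degrees. Indeed, $P^s(x,y)\le6(P^s\mathbf 1_x)(y)$. Apply the maximal inequality to $f=\mathbf 1_x+P\mathbf 1_x$ with $q=1+1/\log(2+|A|)$, and then use Hölder's inequality on $A$.

## 3 The Spanning Tree

We first extend Theorem 2.3 to all nodes of a box at once. A union bound over the nodes would cost a logarithmic factor in the final result.

**Lemma 3.1.** Let $R,\lambda\ge1$. With probability at least $1-Ce^{-c\lambda^c}$, every node of $\Lambda(0,R^{4/5})$ is $(R,\lambda)$-regular.

**Proof.** We may assume $\lambda\ge8$. Put $R_j=2^{-j}R$ and $\lambda_j=2^j\lambda$. Suppose that a node $x$ of the box is not $(R,\lambda)$-regular. Then for some $j\ge1$ it is $(R_j,\lambda_j)$-regular but not $(R_{j-1},\lambda_{j-1})$-regular.

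Every $y\in B_U(x,R_j)$ satisfies
$$B_U(y,R_j)\subseteq B_U(x,R_{j-1})\subseteq B_U(y,3R_j).$$
Hence $y$ fails to be $(R_j,\lambda_j/8)$-regular or fails to be $(3R_j,\lambda_j/8)$-regular. There are at least $R_j^{8/5}/\lambda_j$ such nodes $y$, and all lie in $\Lambda(0,2\lambda_jR^{4/5})$.

By Theorem 2.3 and Markov's inequality, this box contains so many failing nodes with probability at most $C\lambda_j^5e^{-c\lambda_j^c}$. Summing over $j$ completes the proof. ∎

**Lemma 3.2.** For every $r$-box $B$ with $r\ge1$ there is a random variable $Z\preceq1$, determined by $U$, with the following properties.

(a) $B$ is covered by at most $Z$ subtrees of $U$, each with span at most $r$ and $d_U$-diameter at most $r^{5/4}$. In particular, no path of $U$ has more than $2Zr^{5/4}$ nodes in $B$.

(b) There are at most $Z$ paths of $U$, each with at least $r^{5/4}/Z$ edges, such that every path of $U$ which starts in $B$ and has span at least $r$ contains one of them.

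(c) For at most $Zr^{5/4}$ nodes $v\in B$ does $A(v)$ have span at least $r$.

**Proof.** Write $B=\Lambda(z,r)$. For an integer $\lambda\ge1$ put $h=(r/(2\lambda))^{5/4}$. Take the least $\lambda$ for which either $h<16$, or every node of $\Lambda(z,2r)$ is both $(h,\lambda)$-regular and $(h/16,\lambda)$-regular. Lemma 3.1, applied to $O(\lambda^2)$ boxes for each value of $\lambda$, shows that $\lambda\preceq1$. We claim that $Z=C\lambda^6$ works.

If $h<16$, then $r\le C\lambda$. We use single nodes in (a) and single edges in (b), and (c) is trivial.

Otherwise, let $\mathcal N$ be a maximal subset of $\Lambda(z,2r)$ whose pairwise $d_U$-distances exceed $h/8$. The balls of radius $h/16$ about its nodes are disjoint and lie in $\Lambda(z,3r)$. Each has at least $cr^2/\lambda^3$ nodes, so $|\mathcal N|\le C\lambda^3$. For $x\in\Lambda(z,2r)$ choose $x'\in\mathcal N$ with $d_U(x,x')\le h/8$. Note that $B_U(x,h)$ has span at most $r/2$.

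For (a), take the balls of radius $h/8$ about $\mathcal N$.

For (b), a path of span at least $r$ starting at $x\in B$ must leave $B_U(x,h)$. Let $y$ be its node at distance $\lfloor h\rfloor$ from $x$. The nodes of $[x',y']$ at distance more than $h/8$ from both ends lie on $[x,y]$. They form a path with at least $h/4$ edges, which is determined by the pair $x',y'$.

For (c), such a node $v$ has a descendant $x$ and an ancestor $y$, both at distance $\lfloor h\rfloor$ from it. Then $v$ separates $x'$ from $y'$. So $v$ lies on one of at most $|\mathcal N|^2$ paths $[x',y']$, each with at most $3h$ nodes. ∎

The *stretch* of a lattice edge $xy$ is $d_U(x,y)$. It bounds what a door at $xy$ can save. The next lemma shows that, well below the scale $p^{-4/5}$, all the doors of a box together save little.

**Lemma 3.3.** Let $r\ge1$ and $0<\varepsilon\le1$. The total stretch of the doors in a given $r$-box exceeds $\varepsilon r^{5/4}$ with probability at most $Cpr^{5/4}/\varepsilon$.

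**Proof.** For an edge $e=xy\notin U$, let $\rho(e)$ be the span of the finite component of $U^*-e^*$. The cycle formed by $e$ and $[x,y]$ encloses exactly the faces of this component, so its span is $\rho(e)+1$.

Let $\rho\le r$ be one of $1,2,4,\dots$, and cover the $r$-box by $O(r^2/\rho^2)$ boxes of radius $\rho$. In each of these, the number of edges with $\rho(e)\ge\rho$ is $\preceq\rho^{5/4}$, by Lemma 3.2(c) for $U^*$. The largest stretch of an edge with $\rho(e)<2\rho$ is also $\preceq\rho^{5/4}$, by Lemma 3.2(a). Hence the edges of the $r$-box with $\rho\le\rho(e)<2\rho$ have expected total stretch $O(r^2\rho^{1/2})$.

Edges of $U$ have stretch 1, and edges with $\rho(e)=0$ have stretch 3. Summing over $\rho$, all edges except those with $\rho(e)\ge r$ have expected total stretch $O(r^{5/2})$. The expected number of edges with $\rho(e)\ge r$ is $O(r^{5/4})$.

Each edge is a door with probability $p$, independently of $U$. So with probability $1-O(pr^{5/4})$ no door has $\rho(e)\ge r$, and Markov's inequality bounds the total stretch of the other doors. ∎

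## 4 Distances in a Floorplan

### 4.1 The Upper Bound

**Lemma 4.1.** Let $x\in D$ and $Q=D\cap\Lambda(x,4\ell)$. Then $Q$ is contained in a connected subgraph of $G$ whose number of nodes is $\preceq\ell^2$, and
$$\max_{u,v\in Q}d_G(u,v)\preceq\ell^{5/4}.$$

**Proof.** For integers $\lambda\ge10$ put $D_\lambda=D\cap\Lambda(x,\lambda\ell)$. Let $\lambda^*$ be the least $\lambda$ for which $Q$ lies in one component of $G[D_\lambda]$.

**(i) Bounding $\lambda^*$.** Suppose $\lambda^*>\lambda$. Then some minimal edge cut of the rectangle $D_\lambda$ contains an edge of $Q$ and no edge of $G$. Its dual is either a cycle, or a path whose two ends are not faces of $D_\lambda$. Since $G$ is connected, it must be a path, and one of its ends must be a face of $D$. That end lies outside $\Lambda(x,\lambda\ell)$. Thus a wall of span at least $r=\lambda\ell/2$ starts at a face adjacent to $Q$.

If $\ell<M$, then $p\ell^{5/4}\ge1$. By Lemma 3.2(b) for $U^*$, such a wall exists with probability at most
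$$E\big[Ze^{-pr^{5/4}/Z}\big]\le E\big[Ze^{-c\lambda^{5/4}/Z}\big].$$
This decays faster than any power of $\lambda$.

If $\ell=M$, we use the fact that the wall stays within $M+1$ rows of the dual lattice. On one of the two sides of $x$, it must cross horizontally each of at least $c\lambda$ fixed disjoint dual rectangles with $M+1$ rows and $M+2$ columns. For each such rectangle, exactly one of two events occurs: $U^*$ crosses it horizontally, or $U$ crosses the corresponding rotated rectangle vertically. By Theorem 2.2(a), both events have probability $1/2$. By Theorem 2.2(d), the wall exists with probability at most $2\cdot2^{-c\lambda}$.

In both cases $\lambda^*\preceq1$, which proves the first assertion.

**(ii) Bounding distances.** Fix $\lambda$ and now put $r=\lambda\ell$. The $O(r)$ nodes of $D_\lambda$ on the boundary of $D$ are treated as one-node trees. Classify every other node $v\in D_\lambda$ by the largest $\rho\in\{1,2,4,\dots\}$ with $\rho\le r$ and $\Lambda(v,\rho)\subseteq D$.

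The class of $\rho$ is covered by $O(r/\rho)$ boxes of radius $\rho$. Apply Lemma 3.2(a) to these boxes and keep the subtrees which meet the class. They lie in $D$, and hence in $G$ by (1).

We have covered $D_\lambda$ by subtrees of $G$. Let $W_\lambda$ be the sum, over these subtrees, of one plus the diameter. Then
$$W_\lambda\preceq r+\sum_\rho\frac r\rho\,\rho^{5/4}\le Cr^{5/4}.$$
Any path in $G[D_\lambda]$ can be rerouted through these subtrees so that each is used at most once. So distances between nodes of $Q$ are at most $W_{\lambda^*}$. Finally, for every $k$,
$$E\big[W_{\lambda^*}^k\big]\le\sum_\lambda E\big[W_\lambda^{2k}\big]^{1/2}\Pr(\lambda^*\ge\lambda)^{1/2}\le C_k\,\ell^{5k/4}.\qquad∎$$

Adding these bounds along a lattice path from $u$ to $v$, we obtain
$$d_G(u,v)\preceq(|u-v|+\ell)\,\ell^{1/4}\qquad(u,v\in D).\tag{6}$$

### 4.2 The Lower Bound

We start with a single scale. The estimate must include paths near the boundary, since in a long floorplan these might otherwise be fast routes.

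**Lemma 4.2.** For every $\eta>0$ there is $c_0\in(0,1)$ with the following property. Let $r\ge1/c_0$ and $pr^{5/4}\le c_0$, and let $D$ be a rectangle with both sides in $[r,6r]$. With probability at least $1-\eta$, every path of span at least $r$ in the floorplan on $D$ has at least $c_0r^{5/4}$ edges.

**Proof.** We choose constants $\delta,k,c_1,c_0$ in this order, all depending only on $\eta$. Put $I_\delta=\{v:\Lambda(v,\delta r)\subseteq D\}$.

**(i) Paths must enter the interior.** Divide each side of $D$ into segments of length between $r/8$ and $r/4$. Opposite each division point other than a corner, take a face at distance $2\delta r+O(1)$ from that side. There are $O(1)$ such faces.

By Theorem 2.2(b), the path from such a face to the outer face, in the dual tree of $G_T$, is a loop-erased random walk. For small $\delta$ and large $r$, a random walk from the face is very likely to reach the nearby side before moving a distance $r/100$. Fix $\delta$ so that, with probability at least $1-\eta/5$, all these paths stay within $r/100$ of their starting faces.

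These are paths of $U^*$, so by Lemma 3.2(a) their expected total length is $O(r^{5/4})$. For small $c_0$, they cross no door with probability at least $1-\eta/5$. They are then walls which cut the frame $D\setminus I_\delta$ into parts of span less than $r$.

Consequently every path of $G$ with span at least $r$ meets $I_\delta$. It therefore has a subpath inside $I_{\delta/2}$ of span at least $\delta r/3$.

**(ii) The two trees nearly agree in the interior.** Cover $I_{\delta/2}$ by $O(\delta^{-2})$ boxes of radius $\delta r/2$ and apply Lemma 3.2(a). The subtrees which meet $I_{\delta/2}$ lie in $D$. So for a suitable $k$, with probability at least $1-\eta/5$, the set $I_{\delta/2}$ meets at most $k$ components of $U[D]$.

The tree $G_T$ contains $U[D]$ and has no cycle. Hence fewer than $k$ edges of $G_T\setminus U$ have both ends in $I_{\delta/2}$. Deleting these edges from the subpath found in (i), we obtain a path $\gamma$ which uses only doors and edges of $U$, and whose ends $x,y$ satisfy
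$$|x-y|\ge r':=\frac{\delta r}{4k}.$$

**(iii) The doors save little.** Apply Lemma 3.2(b) to a bounded number of $r'$-boxes covering $D$. For a suitable $c_1>0$, with probability at least $1-\eta/5$, all $x,y\in D$ with $|x-y|\ge r'$ satisfy $d_U(x,y)\ge2c_1r^{5/4}$.

By Lemma 3.3, for small $c_0\le c_1$ the doors in $D$ have total stretch at most $c_1r^{5/4}$ with probability at least $1-\eta/5$. Replacing each door of $\gamma$ by the corresponding path of $U$ shows that $\gamma$ has at least $c_1r^{5/4}$ edges. ∎

We return to the $M\times N$ floorplan.

**Lemma 4.3.** There is an absolute constant $c_*>0$ such that, for all $v\in D$, $t>0$ and $0<r\le\ell$,
$$\Pr\big(\exists w\in D:\ |v-w|\ge t,\ d_G(v,w)<c_*tr^{1/4}\big)\le Ce^{-ct/r}.$$

**Proof.** Fix $\eta$ with $16\eta^{1/18}=e^{-1}$, and take $c_0$ from Lemma 4.2. Since $d_G(v,w)\ge|v-w|$, bounded values of $r$ are handled by making $c_*$ small. Otherwise, replacing $r$ by $\lfloor c_0r/3\rfloor$ affects only the constants. So we may assume that $r$ is an integer with $1/c_0\le r\le M$ and $pr^{5/4}\le c_0$. We may also assume $t\ge r$.

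Cut $D$ by horizontal and vertical lines into cells with sides in $[r,2r)$. For a cell $Q$, let $Q^+$ be the rectangle formed by $Q$ and its at most eight neighbors. Call $Q$ *cheap* if $G[Q^+]$ contains a path of span at least $r$ with fewer than $c_0r^{5/4}$ edges.

This event is increasing, so by Theorem 2.2(c) and Lemma 4.2 its probability is at most $\eta$. Moreover, $i$ given cells with disjoint rectangles $Q^+$ are all cheap with probability at most $\eta^i$. To see this, condition on the doors, apply Theorem 2.2(d), and use the independence of doors in disjoint rectangles.

Put $j=\lceil t/(2r)\rceil$. There are at most $8^j$ sequences of $j$ distinct cells which start at the cell of $v$ and in which consecutive cells are neighbors. In each sequence fix at least $j/9$ cells with disjoint $Q^+$. With probability at least
$$1-8^j2^j\eta^{j/18}=1-e^{-j},$$
at most half of the fixed cells are cheap, in every sequence.

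A path from $v$ to a node $w$ with $|v-w|\ge t$ visits all the cells of some such sequence. For each cell $Q$ it visits, it has a subpath of span at least $r$ in $Q^+$. On the above event its length is therefore at least $(j/18)c_0r^{5/4}\ge c_0tr^{1/4}/36$. ∎

**Theorem 4.4.** Uniformly in $M,N,p$ and in $u,v\in D$ with $|u-v|\ge\ell$, we have
$$d_G(u,v)\approx|u-v|\min\{M^{1/4},p^{-1/5}\}.$$

**Proof.** The upper bound is (6). For $0<\delta\le1$, Lemma 4.3 with $r=\delta\ell$ gives
$$\Pr\big(d_G(u,v)<c_*\delta^{1/4}|u-v|\ell^{1/4}\big)\le Ce^{-c/\delta},$$
which bounds all negative moments. ∎

## 5 Searching for an Invisible Robber

A cop can visit every node in $O(n)$ turns. This alone does not give a capture time $O(n)$, because meetings with the robber may come in clusters, and only the first meeting counts. We need an order of visits for which the clusters are small.

### 5.1 From Sweeps to Capture

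Let $\Gamma$ be a connected graph with $\nu\ge2$ nodes and maximum degree at most 6. Suppose that its nodes are divided into $k\le\nu$ classes. Each class has a closed walk, called its *sweep*, and all sweeps start at the same node $o$. For each node $v$ we are given a *designated time* $\tau(v)$ at which the sweep of its class is at $v$.

Let $a(v)$ be the length of that sweep, and define
$$g(v)=\sum_wP^{\tau(w)-\tau(v)}(v,w),\qquad \alpha^4=\frac1\nu\sum_v\left(g(v)^4+\Big(\frac{k\,a(v)}\nu\Big)^4\right).$$
The first sum is over the nodes $w$ in the class of $v$ with $\tau(w)\ge\tau(v)$. In particular $g(v)\ge1$ and $\alpha\ge1$.

**Lemma 5.1.** One cop can capture the invisible drunk robber on $\Gamma$ in expected time at most $C\alpha^2\nu$.

**Proof.** We let the robber's walk continue after capture, so that it is independent of the cop's choices. The cop plays in phases, indexed by $m=1,\frac12,\frac14,\dots$. We show by induction that the robber is free at the start of phase $m$ with probability at most $m$.

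Put $b=\alpha(24/m)^{1/4}$ and $a=\lceil b\nu/k\rceil$. Call $v$ *good* if $g(v)\le b$ and $a(v)\le a$. At most $m\nu/24$ nodes are not good. By (3), at any given time the robber occupies one of them with probability at most $m/4$.

The phase consists of $\lceil4kb\rceil$ independent *trials*, each lasting $3a$ turns. In a trial the cop picks a class uniformly at random, and a delay uniformly from $\{0,\dots,2a-1\}$. After the delay he follows the sweep of that class, provided its length is at most $a$. He spends the rest of the trial at $o$. For every good $v$ and every time $t\in[a,2a)$ of the trial, the designated visit to $v$ occurs at time $t$ with probability $1/(2ka)$.

Let $W$ count the times $t\in[a,2a)$ at which the robber is at a good node during its designated visit. Set $W=0$ if he was captured before the trial. If he is free at the start of the trial with probability at least $m/2$, then
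$$E(W)\ge a\cdot\frac m4\cdot\frac1{2ka}=\frac m{8k}.$$
The Markov property at the first counted meeting gives $E(W\mid W>0)\le b$. So the trial lowers the probability that the robber is free by at least $m/(8kb)$. Hence this probability is at most $m/2$ at the end of the phase.

Phase $m$ lasts at most $Cb^2\nu\le C\alpha^2\nu m^{-1/2}$ turns. Therefore $E(T)\le C\alpha^2\nu\sum_mm^{1/2}\le C\alpha^2\nu$. ∎

### 5.2 Sweeping a Floorplan

Cut $D$ by horizontal and vertical lines into *blocks* with sides in $[\ell,2\ell)$. The classes are the horizontal rows of blocks, so their number $k$ is of order $M/\ell$. Let $o$ be the lower left corner of $D$.

The sweep of a class goes by a shortest path from $o$ to the lower left corner of its first block. It treats the blocks from left to right, and returns to $o$ by a shortest path.

To treat a block $Q$, take from Lemma 4.1 a connected subgraph with $\preceq\ell^2$ nodes which contains $Q$ and the next block, if there is one. Walk around a spanning tree of this subgraph, and then move within it to the lower left corner of the next block. Whenever this walk first reaches the top of a component of $U[Q]$, insert a complete depth-first tour of that component. For $v\in Q$, let $\tau(v)$ be the time at which the inserted tour first visits $v$.

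The sweeps may depend on $U$, since we only need a good strategy to exist for the given graph $G$. They have three properties.

- **(S1)** The time spent treating any given block is $\preceq\ell^2$.
- **(S2)** For every $v$ we have $a(v)\preceq N\ell\le Cn/k$, by (S1) and (6).
- **(S3)** If $A(u)$ lies in one block, then $\tau$ varies by at most $2|A(u)|$ on $A(u)$.

The next lemma says that the sweep soon moves away from a typical node faster than a random walk can follow. Let $S(v)$ be the largest $s\ge0$ for which some $w$ in the class of $v$ satisfies
$$\tau(w)-\tau(v)=s,\qquad d_G(v,w)\le s^{0.51}.$$

**Lemma 5.2.** Let $v$ be uniform in $D$ and independent of everything else. Then $\Pr(S(v)\ge S)\le CS^{-c}$ for all $S\ge1$.

**Proof.** By summing over dyadic ranges, it suffices to bound $\Pr(S\le S(v)<2S)$ for large $S$. On this event, some $w$ in the class of $v$ has
$$\tau(w)-\tau(v)\ge S,\qquad d_G(v,w)\le(2S)^{0.51}.\tag{7}$$

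**(i) The case $\ell\le S^{0.48}$.** Both $v$ and $w$ lie in a run of $O(S^{0.51}/\ell)$ consecutive blocks determined by $v$. By (S1), the expected time spent treating these blocks is $O(S^{0.51}\ell)=O(S^{0.99})$. So (7) has probability $O(S^{-0.01})$.

**(ii) The case $\ell>S^{0.48}$.** Each of the following statements fails with probability at most $CS^{-c}$.

1. The ball $B_G(v,(2S)^{0.51})$ lies in $\Lambda(v,S^{0.42})$. This is Lemma 4.3 with $t=S^{0.42}$ and $r=S^{0.41}$, for which $tr^{1/4}=S^{0.5225}$.
2. Any two nodes of $\Lambda(v,S^{0.42})$ are joined in $U$ within $\Lambda(v,S^{0.44})$. This is (2).
3. Any two faces within distance $S^{0.44}+1$ of $v$ are joined in $U^*$ within distance $S^{0.46}$ of $v$. This is (2) for $U^*$.
4. The box $\Lambda(v,S^{0.46})$ lies in the block of $v$. This holds because $v$ is uniform and the blocks have sides greater than $S^{0.48}$.

Suppose that all four statements and (7) hold, and let $u$ be the top of $[v,w]$. By statements 1 and 2 we have $u\in\Lambda(v,S^{0.44})$. Let $e$ be the edge from $u$ to its parent. The cycle which $e^*$ forms with $U^*$ surrounds $A(u)$, so statement 3 gives $A(u)\subseteq\Lambda(v,S^{0.46})$. By statement 4 and (S3),
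$$\tau(w)-\tau(v)\le2|A(u)|\le18S^{0.92}<S,$$
contradicting (7). ∎

## 6 The Cost of Visibility

**Theorem 6.1.** Let $G$ be the $M\times N$ floorplan with a uniform spanning tree and door probability $p$. Let $\Gamma$ be $G$ or $L(G)$. Uniformly in $1\le M\le N$, $N\ge3$ and $p\in[0,1]$,
$$dct(\Gamma)\approx N\min\{M^{1/4},p^{-1/5}\},\qquad dct_i(\Gamma)\approx MN.$$
Consequently,
$$H_d(G)\approx M^{3/4}+Mp^{1/5}\qquad\text{and}\qquad\overline H_d(G)\approx M^{3/4}+Mp^{1/5}.$$
In particular, the expected values of both costs lie between two absolute constant multiples of $M^{3/4}+Mp^{1/5}$.

**Proof.** The graph $\Gamma$ has maximum degree at most 6, cop number at most 4, and $\nu$ nodes with $n/2\le\nu\le2n$.

Define a map $\pi$ from the nodes of $\Gamma$ to $D$. If $\Gamma=G$, it is the identity. If $\Gamma=L(G)$, it sends an edge to its left or lower end. Then $\pi$ is at most two-to-one, and
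$$|d_\Gamma(x,y)-d_G(\pi x,\pi y)|\le1.\tag{8}$$
Also $dct_i(\Gamma)\ge dct(\Gamma)\ge1/2$, because $\Gamma$ has a dominating set of size at most $\nu/2$, and so $c(\Gamma)\le\nu/2$.

**(i) Estimating $dct(\Gamma)$.** For the upper bound, let one cop start in $\pi^{-1}(o)$ and always move along a shortest path to the robber. Their distance never increases over a turn. Unless the cop's move captures the robber, it decreases by 2 with probability at least $1/6$. The expected capture time is therefore at most three times the initial distance. By (6) and (8),
$$dct(\Gamma)\le3+\frac{12}n\sum_{v\in D}d_G(o,v)\preceq N\ell^{1/4}.$$

For the lower bound we may assume $N\ge200$. Let $0<\delta\le1$. Call $v\in D$ *exceptional* if the event of Lemma 4.3 occurs with $t=N/200$ and $r=\delta\ell$. By Markov's inequality, with probability at least $1-Ce^{-c/\delta}$ at most $n/16$ nodes are exceptional. Assume this event.

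Wherever the cops start, the $t$-boxes about the images of their positions contain at most $4(2t+1)M\le n/16$ nodes of $D$. So with probability at least $1/2$, the node $\pi Y_0$ is not exceptional and lies in none of these boxes. The robber then starts at distance at least $c_*tr^{1/4}-1$ from every cop.

Distances decrease by at most 2 per turn. Together with $dct(\Gamma)\ge1/2$, this gives $dct(\Gamma)\ge c\,\delta^{1/4}N\ell^{1/4}$. Since $\delta$ was arbitrary, all negative moments of $dct(\Gamma)/(N\ell^{1/4})$ are bounded. Hence $dct(\Gamma)\approx N\ell^{1/4}$.

**(ii) Estimating $dct_i(\Gamma)$.** The lower bound is a first-moment count; compare the general bounds in [10]. Until capture, the cops' moves are independent of the robber's walk. Each cop has two chances of capture per turn, so (3) gives $\Pr(T\le t)\le48(t+1)/\nu$. Thus $dct_i(\Gamma)\ge cn$ for every realization of $G$.

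For the upper bound we use Lemma 5.1. If $\Gamma=G$, we take the sweeps of Section 5.2.

If $\Gamma=L(G)$, we put each edge $x$ in the class of $\pi x$, and convert each sweep $v_0v_1\ldots$ as follows. At time $3i$ the cop is on an edge incident with $v_i$. At times $3i+1$ and $3i+2$ he visits the edges of $\pi^{-1}(v_i)$, waiting if there are fewer than two. At time $3i+3$ he moves to the edge $v_iv_{i+1}$. All converted sweeps start and end on a fixed edge at $o$. The designated time of an edge $x$ is $3\tau(\pi x)+1$ or $3\tau(\pi x)+2$, as appropriate.

In either game, group the terms $y$ of the sum $g(x)$ by $s=\tau(\pi y)-\tau(\pi x)\ge0$. Each value of $s$ contributes at most two terms. We bound the terms with $s\le S(\pi x)$ by (5). For every other term, the designated times differ by at most $3s+1$, while $d_\Gamma(x,y)\ge s^{0.51}-1$. By (4),
$$g(x)\le C\log\big(2+S(\pi x)\big)+C\sum_{s\ge1}e^{-cs^{0.02}}\le C\log\big(2+S(\pi x)\big).$$
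By Lemma 5.2, $\log(2+S(v))\preceq1$ for a uniformly random $v\in D$. This, (S2) and Jensen's inequality give $\alpha\preceq1$. Additional cops can only help, so Lemma 5.1 yields $dct_i(\Gamma)\preceq n$.

**(iii) Estimating the COV.** By (i) and (ii),
$$H_d(\Gamma)\approx\frac{MN}{N\ell^{1/4}}=M\ell^{-1/4}.$$
The last expression is within an absolute constant factor of $M^{3/4}+Mp^{1/5}$. ∎

## 7 Conclusion

We have determined, up to constant factors, the drunk cost of visibility of the random floorplans of [11], with a uniform spanning tree. The formula $M^{3/4}+Mp^{1/5}$ agrees with both trends seen in the experiments: it increases with $p$, and at fixed area it increases with $M/N$. Both trends come from the visible game, since the invisible capture time always has the order of the area. The theorem also shows that the gap observed between the edge game and the node game does not grow with the floorplan, in the sense that $\overline H_d(G)/H_d(G)\approx1$.

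Our arguments do not identify the constants. It would be interesting to know whether $H_d(G)/M$ converges in probability for square floorplans with fixed $p>0$. The adversarial COV of these graphs also remains to be determined, as does the drunk COV for other laws of the spanning tree.
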